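# What Thompson Sampling Learns About Its Tools, and How Slowly

Claude

*Autonomous unpublished manuscript*

**Abstract:** A decision maker with finitely many hypotheses, one of them true, picks a toolkit each day by Thompson sampling and observes only the tools she carries. Francetich and Kreps (2014) show that she learns the truth under a condition that makes the best toolkit, by itself, refute every false hypothesis. We study what she learns when it does not. For hypotheses with a common support and a unique best toolkit, we find the weakest condition that guarantees learning and refers only to which toolkits are recommended and which hypotheses they can refute. Without those two assumptions, we give a sufficient condition, weaker than that of Francetich and Kreps, under which the posterior error is eventually at most a negative power of the $(n-1)$-fold iterated logarithm of time. Here $n$ counts the sources of information, and the number of logarithms cannot be reduced. Finally, for independent tools that are either good or never worth carrying, under a structural condition and for generic signal strengths, we determine exactly which tools she learns about and at what order of frequency she carries each one.

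## 1. Introduction

Someone who has settled on a good toolkit soon knows all about the tools in it. What does she come to know about the tools she usually leaves behind? The answer has no bearing on her average payoff while her circumstances stay fixed. It matters when rental prices change, or when someone else wants to use her records.

Francetich and Kreps (2014; see also 2020) model the choice of a toolkit as a bandit problem with dependent arms. Their result on Thompson (1933) sampling, Proposition 6, makes two assertions. The decision maker learns the true hypothesis if their Condition C holds, and her average payoff converges to the best possible in any case. This paper strengthens the first assertion. Condition C requires the best toolkit to distinguish the truth from every alternative. As Francetich and Kreps observe, it generally fails when tools are independent.

When it fails, learning depends on occasional experiments, and these can be very sparse. Suppose a drill is in fact not worth its rent. A Thompson sampler carries it on the order of $\log t$ times by date $t$, and her posterior probability that it is good is about $1/t$. Suppose a second bad tool would be worth carrying only if both it and the drill were good. She considers it only on days when she is optimistic about the drill. Those days form a new clock on which the story repeats, so she carries the second tool on the order of $\log\log t$ times. A third tool in the chain is carried on the order of $\log\log\log t$ times. In the end she learns about all three.

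Now take a tool that needs two *unrelated* bad tools to be good. It comes up with probability about $1/t^2$. That is summable, so she never learns about it.

We prove four results.

1. With a common support and a unique best toolkit, Proposition 1 gives the weakest possible replacement for Condition C among conditions that say only which toolkits are recommended and which hypotheses they distinguish from the truth.
2. Proposition 2 uses more of the structure of the problem. It assumes only the absence of what we call a trap. It contains the learning assertion of Francetich and Kreps, and it adds an iterated-logarithm rate.
3. Proposition 3 treats independent tools that are either good or never worth carrying. Under two further conditions, one of them generic, it gives a necessary and sufficient condition for learning, together with exact rates.
4. Proposition 4 shows that the number of logarithms in Proposition 2 is attained. With $n$ uncertain independent tools, learning can be certain and yet require a time given by $n-1$ stacked exponentials.

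Incomplete learning by experimenters goes back to Rothschild (1974). For Thompson sampling with finitely many hypotheses, the closest work is Gopalan, Mannor, and Mansour (2014), who bound the number of suboptimal choices by a multiple of $\log t$ with high probability. We borrow their way of totting up the evidence against each hypothesis. The hypotheses we call rivals appear there and in Agrawal, Teneketzis, and Anantharam (1989). Kim (2017) obtains exponential convergence when every action separates the hypotheses. Kalkanli and Özgür (2020) show that the sampler learns the identity of the best action when its Bayesian regret is sublinear. Fan and Glynn (2022) and Boone (2023) prove almost-sure $\log t$ laws for independent arms. Dai, Chen, and Qian (2026) study beliefs when no hypothesis need be true. To our knowledge, none of this work decides whether the sampler rejects a false hypothesis that recommends the right toolkit and describes it correctly.

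Two other debts should be recorded. Comparing hypotheses by their fit is standard in the study of misspecified learning; see Berk (1966) and Frick, Iijima, and Ishii (2023). And a sequence of quadratic programs giving rise to iterated logarithms appears in the analysis of deterministic gradient descent on degenerate separable data by Soudry et al. (2018). The procedure in Section 4 is a counterpart of theirs for a random process.

Section 2 gives the model. Section 3 has the two general results, Section 4 treats independent tools, and Section 5 has examples. The longer proofs are in the appendix.

## 2. Formulation

The model is that of Francetich and Kreps.

- There is a finite set $X$ of tools, with rental costs $c_x>0$. At date $t=0,1,\ldots$ the decision maker carries a toolkit $K_t\subseteq X$. The tools have values $v_t\in R_+^X$, and her payoff is
$$U\big((v_t(x)1_{K_t}(x))_{x\in X}\big)-\sum_{x\in K_t}c_x,$$
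where $U$ is nondecreasing. The leading case is $U^{\rm MAX}(v)=\max_x v(x)$.
- The $v_t$ are i.i.d. Their law is one of the distinct, finitely supported hypotheses $\mu_1,\ldots,\mu_I$. Her prior $\pi^0$ is strictly positive. She sees $v_t(x)$ for $x\in K_t$ only, and $\pi^t$ is her posterior at the start of date $t$.
- Each hypothesis $j$ *recommends* a fixed toolkit $K_j^*$ that maximizes expected payoff under $\mu_j$. Under *Thompson sampling* she draws a hypothesis from $\pi^t$ and carries the toolkit it recommends.

Francetich and Kreps also consider a variation that multiplies the sampling probabilities by fixed positive weights. This amounts to changing the prior, so our results cover it.

Throughout, $i$ is the true hypothesis, and "almost surely" is conditional on it. She *learns the truth* if $\pi_i^t\to1$. A toolkit $K$ *exposes* hypothesis $j$ if the law of $(v(x))_{x\in K}$ differs under $\mu_j$ and $\mu_i$.

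Condition C says that any two hypotheses give different payoff distributions to every toolkit that is optimal under either. It implies that $K_i^*$ exposes every $j\ne i$.

Tools are *independent* if each has a finite list of possible laws, called its *types*, the hypotheses are all combinations of types, and values are independent across tools under each hypothesis. A tool is *uncertain* if it has more than one type, and *known* otherwise. We do not require the prior to be a product.

### Channels and other notation

It is convenient to divide her information into *channels*, which can be done in two ways.

- In any problem, the channels can be the distinct recommended toolkits on which the hypotheses do not all agree. Carrying such a toolkit uses that one channel.
- With independent tools, the channels can instead be the uncertain tools. Carrying a toolkit uses the uncertain tools in it.

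In either case, let $n$ be the number of channels and assume $n\ge1$. Let $\Sigma_j$ be the set of channels used by $K_j^*$, and let $p_{j\sigma}$ be the law of one observation from channel $\sigma$ under hypothesis $j$. Write
$$D_\sigma(j)=\sum_y p_{i\sigma}(y)\log\frac{p_{i\sigma}(y)}{p_{j\sigma}(y)}\in[0,\infty].$$
Let $N_\sigma(t)$ count the uses of channel $\sigma$ before date $t$, and let $M_j(t)$ count the draws of hypothesis $j$.

Set $L_0(t)=t$ and, for large $t$, $L_r(t)=\log L_{r-1}(t)$. We write $f\lesssim g$ if $f\le Cg$ for a constant $C$ that may depend on the sample path but not on the date. We write $f\asymp g$ if also $g\lesssim f$. Comparisons with $L_r(t)$ are understood for large $t$.

## 3. Two Conditions for Learning the Truth

### A. Conditions on exposure alone

A hypothesis exposed by $K_i^*$ disappears exponentially fast. The remaining false hypotheses are of two sorts. Call such a hypothesis a *twin* if it recommends $K_i^*$, and a *rival* if it recommends something else. Condition C rules out both. Twins are the obstacle to learning, because they never suggest an experiment. Rivals can help, because their experiments may expose a twin.

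**Condition D.** *For every twin $j$ there is a rival $k$ such that every toolkit that is recommended by a rival and exposes $k$ also exposes $j$.*

**Proposition 1.** *Suppose the hypotheses have a common support and $K_i^*$ is the only optimal toolkit under $\mu_i$.*

*(a) If Condition D holds, there is a constant $c>0$ such that, almost surely, $1-\pi_i^t\le t^{-c}$ for all large $t$.*

*(b) If Condition D fails, there is another problem, again with a common support, in which she almost surely fails to learn the truth. It has the same tools, costs, prior, and recommendations. Each toolkit has the same payoff distribution as before under each hypothesis, and exposes the same hypotheses.*

Under these assumptions, then, no condition phrased in terms of recommendations and exposure can improve on Condition D. For part (a), every rival must be refuted, and the evidence that refutes $k$ refutes $j$ as well. For part (b), we add payoff-irrelevant information that disposes of the helpful rivals too quickly.

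### B. Traps

The chain of tools in the introduction violates Condition D. Learning occurs there because different false hypotheses make the *same* mistakes, so that if one keeps being drawn, another must be too. The next condition takes this into account.

For a set $S$ of channels, write $j\succeq_S k$ if both of the following hold:

- On every channel, the support of $p_{j\sigma}$ contains that of $p_{i\sigma}$.
- For every $\sigma\in S$, either $p_{j\sigma}=p_{k\sigma}$ or $D_\sigma(j)<D_\sigma(k)$.

In words, $j$ cannot be refuted outright, and it fits the channels in $S$ at least as well as $k$ does. The relation is transitive.

A set $R$ of hypotheses is a *trap* if, with $S=\bigcup_{k\in R}\Sigma_k$:

1. $R$ contains $i$ and some other hypothesis that agrees with $i$ on every channel in $S$;
2. no member of $R$ is exposed by $K_i^*$; and
3. if $k\in R$ and $j\succeq_S k$, then $j\in R$.

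**Proposition 2.** *Take either division into channels. If there is no trap, she learns the truth almost surely. Moreover, there is a constant $c>0$ such that, almost surely,*
$$1-\pi_i^t\le L_{n-1}(t)^{-c}\quad\text{for all large }t.$$

No assumption on supports or ties is made here. There is no trap if each $j\ne i$ is exposed by at least one of $K_i^*$ and $K_j^*$, since property 1 then cannot hold. In particular, Proposition 2 contains the learning assertion of Francetich and Kreps.

The idea of the proof is to rank the channels by how often they have been used. If an exponential gap separates the heavily used ones from the rest, and the heavily used ones leave some false hypothesis standing, the frequently drawn hypotheses form a trap. So each step down the ranking costs at most one logarithm, until the truth is identified.

## 4. Independent Tools

Call the problem a *good-or-bad problem* if:

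- the tools are independent;
- each uncertain tool has two distinct types, *good* and *bad*, with the same support; and
- each hypothesis has a unique optimal toolkit, which contains no tool that the hypothesis rates bad.

Nothing more is assumed about $U$, so tools may be substitutes or complements.

Let $B$ be the set of tools that are truly bad. For $x\in B$, let $D_x\in(0,\infty)$ be the expected log-likelihood ratio of bad to good from one observation of $x$.

For $V\subseteq B$, let $[V]$ be the hypothesis that rates the tools in $V$ good and is otherwise correct, and let $K[V]$ be its recommendation. Thus $K[\emptyset]=K_i^*$. Call $V$ *viable* if it is nonempty and $V\subseteq K[V]$. A viable set is a combination of errors that would lead her to carry every tool she is wrong about.

**The ranking procedure.** Let $B_1=B$, and let $\mathcal V_1$ be the family of viable sets. At stage $r$, stop if $\mathcal V_r$ is empty. Otherwise find the unique solution $\rho$ of
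$$\min_{\rho\in R^{B_r}}\ \sum_{x\in B_r}\frac{\rho_x^2}{D_x}\quad\text{subject to}\quad\sum_{x\in V\cap B_r}\rho_x\ge1\ \text{ for all }V\in\mathcal V_r.\tag{4.1}$$
Let $X_r=\{x\in B_r:\rho_x>0\}$ and $B_{r+1}=B_r\setminus X_r$. The tools in $X_r$ have *rank* $r$ and *weights* $\rho_x$. Discard the sets whose constraints are slack. Of the remaining sets, those disjoint from $B_{r+1}$ form $\mathcal T_r$, and the others form $\mathcal V_{r+1}$.

Each $X_r$ is nonempty, so there are at most $|B|$ stages. The Kuhn–Tucker conditions give multipliers $\lambda_V\ge0$ with
$$\frac{\rho_x}{D_x}=\sum_{V\in\mathcal T_r:\,x\in V}\lambda_V\quad\text{for }x\in B_r.\tag{4.2}$$
Only sets in $\mathcal T_r$ appear, because a positive multiplier on $V$ makes its constraint bind and makes $\rho$ positive on $V\cap B_r$.

**Condition E.** *For each $r$ and each $V\in\mathcal V_{r+1}$, the set $V\setminus B_{r+1}$ is viable.*

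**Condition F.** *At each stage, the multipliers in (4.2) can all be chosen strictly positive.*

**Proposition 3.** *In a good-or-bad problem that satisfies Conditions E and F, the following hold almost surely.*

*(a) For each $r$ and each $V\in\mathcal T_r$, the number of times $K[V]$ is carried before date $t$ is $\asymp L_r(t)$. Apart from these toolkits and $K_i^*$, every toolkit is carried only finitely often.*

*(b) If $x$ has rank $r$, then $N_x(t)/L_r(t)\to\rho_x/D_x$. The posterior probability that $x$ is good is $L_{r-1}(t)^{-\rho_x+o(1)}$.*

*(c) She learns the truth if and only if every uncertain tool belongs to $K_i^*$ or to some $K[V]$ with $V\in\bigcup_r\mathcal T_r$.*

*For a given family of viable sets, Condition F holds for all $(D_x)_{x\in B}$ outside a set of Lebesgue measure zero.*

In these problems, learning has probability zero or one, and the prior has no say in which.

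The program has a simple reading. At the first stage, $\rho_x\log t$ is the evidence against tool $x$. A viable set keeps being tried until the evidence against it reaches $\log t$, which gives the constraints. Only sets at that threshold are tried, and each trial tests all their members, which gives (4.2). The delicate step is to show that *every* set in $\mathcal T_r$ gets a positive share of the trials, since those trials are the clock for the next stage.

Both conditions are automatic when viable sets can be built up one tool at a time.

**Corollary to Proposition 3.** *In a good-or-bad problem, suppose every viable set with at least two members has a member whose removal leaves a viable set. Then Conditions E and F hold whatever the $D_x$, and every weight is 1. The family $\mathcal T_r$ consists of the viable sets $\{x_1,\ldots,x_{r-1},x\}$ with $x_q\in X_q$ for $q<r$ and $x\in B_r$. The tools $x$ that occur in this way make up $X_r$.*

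## 5. Examples

One might think that long chains need complementarities in $U$. In fact they arise with $U^{\rm MAX}$ and independent tools whose values are 0 or 1.

Let $x_1,\ldots,x_n$ be uncertain tools, and let $\mathcal P$ be any family of subsets of them that includes $\emptyset$. Add a known tool $y_P$ for each $P\in\mathcal P$. Give the tools *sizes*
$$a(x_k)=2^{k-n-2},\qquad a(y_P)=1-\sum_{x\in P}a(x).$$
A known or good tool of size $a$ has value 1 with probability $1-e^{-a}$. A known tool of size $a$ costs $a/e$, and an uncertain one costs $(1-\kappa)a/e$, where $\kappa>0$ is small. A bad tool has value 1 with a positive probability that is smaller than its cost.

Dropping a bad tool always raises the expected payoff. If $\kappa$ were zero, a toolkit of known and good tools with total size $a$ would earn $1-e^{-a}-a/e$, which is maximized only at $a=1$. The uncertain tools have total size below $1/2$, and distinct sets of them have distinct sizes. So the toolkits of size 1 are exactly the sets $P\cup\{y_P\}$.

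It follows that for small $\kappa>0$ this is a good-or-bad problem. Each hypothesis recommends $P\cup\{y_P\}$, where $P$ has the largest size among the members of $\mathcal P$ that it rates entirely good.

**Example 5.1.** Put a partial order on the uncertain tools, and call the tools strictly below $x$ its *prerequisites*. Let $\mathcal P$ consist of the sets that contain all prerequisites of their members. An uncertain tool is then recommended exactly when it and its prerequisites are rated good.

The viable sets are the nonempty subsets of $B$ that contain all bad prerequisites of their members, so the corollary applies. We claim that $\mathcal T_r$ consists of the viable chains of length $r$. This is clear for $r=1$. By induction, a member of $\mathcal T_r$ is a viable chain of length $r-1$ plus a tool $x\in B_r$. The bad prerequisites of $x$ form an initial segment of that chain, and the segment must be the whole chain, or $x$ would have a lower rank. Conversely, every viable chain of length $r$ has this form.

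Hence *she learns a tool's type if and only if its bad prerequisites are totally ordered.*

**Proposition 4.** *For every $n\ge1$ there is a problem with $U=U^{\rm MAX}$, independent tools of which $n$ are uncertain, and no trap, in which almost surely*
$$1-\pi_i^t=L_{n-1}(t)^{-1+o(1)}.$$

*Proof.* In Example 5.1 take the order $x_1<\cdots<x_n$, let every uncertain tool be bad, and use tools as channels. Then $x_r$ has rank $r$ and weight 1. The quantity $1-\pi_i^t$ lies between the largest and the sum of the probabilities in Proposition 3(b), which gives the display.

Suppose $R$ were a trap. The sets $\Sigma_k$ are nested, so $S=\Sigma_k=\{x_1,\ldots,x_m\}$ for some $k\in R$ and $m\ge0$. Property 1 forces $m<n$. Let $j$ be $k$ with $x_{m+1}$ rated good. Then $j\succeq_S k$, so $j\in R$. But $x_{m+1}\in\Sigma_j$, a contradiction. ∎

This example involves no coincidence of parameter values. Its recommendations are strictly optimal, so it survives small changes in all the costs and success probabilities.

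**Example 5.2.** Take five uncertain tools, labeled $1,2,3,4,x$, with
$$\mathcal P=\{\emptyset,\{1,2\},\{3,4\},\{1,4,x\}\}.$$
Suppose only $x$ is good. The viable sets are $\{1,2\}$, $\{3,4\}$, and $\{1,4\}$. Without the last constraint, (4.1) gives $\rho_1=D_1/(D_1+D_2)$ and $\rho_4=D_4/(D_3+D_4)$.

If $D_1D_4>D_2D_3$, these sum to more than 1, and the last constraint is slack. If $D_1D_4<D_2D_3$, it must have a positive multiplier. Then $\rho_1$ and $\rho_4$ lie strictly between 0 and 1, so the other two multipliers are positive too. In both cases the procedure ends after one stage, and Conditions E and F hold.

So she almost surely learns the truth when $D_1D_4<D_2D_3$, and almost surely does not when $D_1D_4>D_2D_3$. Both cases occur: sizes may be assigned in any order, and a tool's divergence approaches its size as its bad type's success probability goes to zero. Better information about tools 1 and 4 can thus prevent her from ever learning about $x$.

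We have not found an exact criterion for every fixed problem. The absence of a trap is only sufficient. In Example 5.2, the hypotheses whose errors about bad tools are confined to $\{1,2\}$ or to $\{3,4\}$ form a trap even when she learns. And Proposition 3 does not cover problems that violate Condition E or F.

## Appendix

Let $F_t$ be the history of draws and observations before date $t$. We may suppose that each channel has its own i.i.d. sequence of observations, revealed one per use. The log of a ratio of two posterior probabilities is then a constant plus a sum of random walks, one per channel, evaluated at the times $N_\sigma(t)$. A step may be infinite when supports differ.

We use two standard facts (Williams 1991, Sections 12.13–12.15).

**Lemma 1.** *(a) Let $E_t\in F_{t+1}$. Almost surely, $\sum_t1_{E_t}$ and $\sum_t\mathbf P(E_t\mid F_t)$ are both finite, or both are infinite and the ratio of their partial sums tends to 1.*

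*(b) Let $Y_t$ be a square-integrable martingale with predictable quadratic variation $A_t$. Almost surely, $Y_t$ converges if $A_\infty<\infty$, and $Y_t/A_t\to0$ otherwise.*

These facts and the strong law are applied only countably many times, so we argue along a fixed sample path on which they all hold. In particular, $1+M_j(t)\asymp1+\sum_{u<t}\pi_j^u$.

**Lemma 2.** *There is a nonrandom $\alpha>0$ such that, almost surely:*

*(a) $\inf_t\pi_i^t>0$, and $M_i(t)\gtrsim t$ for large $t$;*

*(b) $\pi_j^t\lesssim e^{-\alpha N_\sigma(t)}$ whenever $p_{j\sigma}\ne p_{i\sigma}$;*

*(c) every hypothesis exposed by $K_i^*$ is drawn finitely often.*

*Proof.* Take $\alpha$ smaller than every positive $D_\sigma(j)$. Each walk in $\log(\pi_j^t/\pi_i^t)$ is either identically zero or has mean step below $-\alpha$. A walk of the second kind stays bounded above even if $\alpha$ is added to each step. With Lemma 1(a), this gives (a) and (b). Together they make $\pi_j^t$ summable when $K_i^*$ exposes $j$, which gives (c). ∎

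### Proof of Proposition 1

Use toolkits as channels. All divergences are finite, because the support is common.

A rival $k$ is exposed by $K_k^*$. Otherwise $k$ would agree with $i$ on the expected payoffs of both $K_k^*$ and $K_i^*$, and would strictly prefer $K_i^*$. So $d_k:=D_{K_k^*}(k)>0$.

Let $E_k(t)=\sum_\sigma N_\sigma(t)D_\sigma(k)$. This is nondecreasing and at least $d_kM_k(t)$. By the strong law and Lemma 2(a), for each $\eta\in(0,1)$,
$$e^{-(1+\eta)E_k(t)}\lesssim\pi_k^t\lesssim e^{-(1-\eta)E_k(t)}.$$
We claim that every rival satisfies
$$\liminf_t\frac{E_k(t)}{\log t}\ge1\qquad\text{and}\qquad M_k(t)\le\frac{2\log t}{d_k}+O(1).\tag{A.1}$$

If $E_k(t)\le(1-\eta)\log t$, then $\pi_k^u\gtrsim t^{\eta^2-1}$ for all $u<t$, so $1+M_k(t)\gtrsim t^{\eta^2}$. For large $t$ this contradicts $d_kM_k(t)\le E_k(t)$, and the first claim follows. For the second, $\pi_k^u\lesssim u^{-3/2}$ at dates with $E_k(u)\ge2\log u$, so $k$ is drawn at only finitely many such dates. At any other date $u<t$, we have $d_kM_k(u)<2\log t$.

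*Part (a).* Hypotheses exposed by $K_i^*$ vanish exponentially, and each rival has $\pi_k^t\le t^{-1+o(1)}$. Let $j$ be a twin, and let $k$ be the rival provided by Condition D. By Lemma 2(c), all but a bounded part of $E_k(t)$ comes from toolkits recommended by rivals. So, by (A.1), at every large $t$ one such toolkit that exposes $k$ has been used at least $c'\log t$ times, for a nonrandom $c'>0$. It exposes $j$ too, and Lemma 2(b) gives $\pi_j^t\lesssim t^{-\alpha c'}$.

*Part (b).* Let $j$ be a twin for which Condition D fails. Consider the toolkits that are recommended by rivals and do not expose $j$, and let $\mathcal M$ consist of those that are maximal under inclusion. A superset exposes whatever its subset does, so every rival is exposed by some member of $\mathcal M$. For each $K\in\mathcal M$, choose one rival that recommends $K$, and call it the *sponsor* of $K$.

We add information by the standard device of secret sharing. For every toolkit $K$ recommended by a rival, generate at each date a bit $\beta_K$, independent of everything else given the hypothesis. Give each tool in $K$ one further bit, with these bits uniformly distributed subject to summing to $\beta_K$ modulo 2. A toolkit that contains $K$ reveals $\beta_K$. Any other toolkit sees only independent fair bits.

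Encode each tool's bits in a small nonnegative addition to its value. Define the new gross benefit by rounding each coordinate down to the nearest original value (or zero) and then applying $U$. This function is nondecreasing, and all payoffs are unchanged.

Let $H$ be large. Every $\beta_K$ is fair, with two exceptions:

- Under the sponsor of $K$, the bit $\beta_K$ is biased so as to contribute divergence $H$.
- Under a rival $k$ that is not a sponsor, each $\beta_K$ for which $K$ exposes $k$ is biased so as to contribute divergence $H^2$.

The support is still common. A bit $\beta_K$ is biased only under hypotheses that $K$ already exposes, so every toolkit exposes the same hypotheses as before. Hence (A.1) applies to the new problem, with $d_k\ge H$ for sponsors and $d_k\ge H^2$ for other rivals.

Let $d$ bound the original divergences, and let $k$ sponsor $K$. A draw of $i$ or of a twin adds nothing to $E_k$. A draw of another sponsor adds at most $d$, since its toolkit does not contain $K$. Any other draw adds at most $d+H$. By (A.1) and Lemma 2(c),
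$$(1-o(1))\log t\le(d+H)M_k(t)+2I\Big(\frac dH+\frac{d+H}{H^2}\Big)\log t.$$
For large $H$, it follows that $M_k(t)\ge(\log t)/(2H)$ eventually, for every sponsor $k$.

Every other rival $m$ is exposed by a member of $\mathcal M$, so $E_m(t)\ge(H/2)\log t$ eventually. With $H\ge4$, its posterior is summable, and it is drawn finitely often. From some date on, therefore, she carries only $K_i^*$ and members of $\mathcal M$. None of these exposes $j$, so $\pi_j^t/\pi_i^t$ is eventually a positive constant. ∎

### Proof of Proposition 2

Choose $\Gamma>0$ so that every positive $p_{j\sigma}(y)$ is at least $e^{-\Gamma}$, and put $\eta=1/(2n\Gamma)$. For a large date $t$, define
$$b_0=\sqrt t,\qquad b_{r+1}=\eta\log b_r,\qquad S_r=\{\sigma:N_\sigma(t)\ge b_r\}.$$
For large $t$ we have $b_0>\cdots>b_{n+1}$ and $b_n\ge(\eta/3)L_n(t)$.

We show that, for large $t$, every $j\ne i$ with $\pi_j^t>0$ differs from $i$ on some channel in $S_n$. Lemma 2(b) then gives $\pi_j^t\lesssim L_{n-1}(t)^{-\alpha\eta/3}$, which proves the proposition with $c=\alpha\eta/4$.

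Suppose instead that such a $j$ agrees with $i$ on $S_n$. Among the $n+2$ nested sets $S_0,\ldots,S_{n+1}$, two consecutive ones coincide. Say $S_r=S_{r+1}=S$, where $r\le n$, and write $b=b_r$. Then $S\subseteq S_n$. Every channel in $S$ has been used at least $b$ times, and every other channel fewer than $\eta\log b$ times. Define
$$R_0=\{k:M_k(t)\ge b/I\},\qquad R=R_0\cup\{j\}\cup\{m:m\succeq_Sk\text{ for some }k\in R_0\}.$$
By Lemma 2(a), $i\in R_0$. Also, each channel in $S$ belongs to $\Sigma_k$ for some $k\in R_0$.

Take $m\in R\setminus R_0$. If $m=j$, put $k=i$. Otherwise choose $k\in R_0$ with $m\succeq_Sk$. In $\log(\pi_m^u/\pi_k^u)$, each walk belonging to a channel in $S$ is zero or has positive mean step, so it is bounded below. No observation before $t$ is impossible under $m$, so each use of a channel outside $S$ lowers the log-ratio by at most $\Gamma$. Hence
$$\pi_m^u\gtrsim e^{-\Gamma n\eta\log b}\,\pi_k^u=b^{-1/2}\pi_k^u\quad\text{for all }u\le t.$$
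(This is trivial if $\pi_k^u=0$.) There are finitely many triples $(m,k,S)$, so the implied constant does not depend on $t$.

Summing over $u$ gives $1+M_m(t)\gtrsim b^{1/2}$. Members of $R_0$ satisfy the same bound by definition.

Since $b\ge b_n\to\infty$, for large $t$ each $m\in R$ has been drawn more than $\eta\log b$ times. So $\Sigma_m\subseteq S$, and therefore $S=\bigcup_{m\in R}\Sigma_m$. Property 1 of a trap holds because $i,j\in R$. Property 2 holds for large $t$ by Lemma 2(c). Property 3 follows from transitivity and from the fact that $m\succeq_Sj$ is equivalent to $m\succeq_Si$. Thus $R$ is a trap, a contradiction. ∎

### Proof of Proposition 3

Use tools as channels.

*Step 1: Only optimistic errors matter.* Suppose that every tool rated good by $j$ is rated good by $k$, and that $K_k^*$ contains no tool that $j$ rates bad. Then the two hypotheses agree on the expected payoffs of $K_j^*$ and $K_k^*$, so uniqueness gives $K_j^*=K_k^*$.

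In particular, for $C\subseteq B$, the set $V=K[C]\cap B$ satisfies $K[V]=K[C]$. So $V$ is viable or empty.

Now take any hypothesis $j$. Let $C$ be the set of bad tools it rates good, and $Y$ the set of good tools it rates bad. If $Y\cap K[C]=\emptyset$, then $K_j^*=K[C]$ by the observation just made. Otherwise take $y\in Y\cap K[C]$. As in Lemma 2,
$$\pi_j^t\lesssim\pi_{[C]}^te^{-\alpha N_y(t)}\le\pi_{[C]}^te^{-\alpha M_{[C]}(t)}.$$
Since $\pi_{[C]}^t$ is the conditional probability that $M_{[C]}$ increases at date $t$, the sum over $t$ of the right side has expectation at most $\sum_{m\ge0}e^{-\alpha m}<\infty$. So such a $j$ is drawn finitely often.

Put $Z_t=K_t\cap B$. We have shown that, from some date on, $Z_t$ is viable or empty and $K_t=K[Z_t]$.

For $x\in B$, let $\ell_x(t)$ be the accumulated log-likelihood ratio of bad to good. It is a walk with bounded steps of mean $D_x$, evaluated at $N_x(t)$. For $V\subseteq B$, define
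$$q_V(t)=\exp\Big(-\sum_{x\in V}\ell_x(t)\Big),\qquad Q_V(t)=\sum_{u<t}q_V(u).$$
Every hypothesis that rates all of $V$ good has posterior probability $\lesssim q_V(t)$, and $\pi_{[V]}^t\asymp q_V(t)$. So for viable $V$,
$$\mathbf P(Z_t=V\mid F_t)\asymp\mathbf P(Z_t\supseteq V\mid F_t)\asymp q_V(t).\tag{A.2}$$
Say that $V$ is *tried* at date $t$ if $Z_t=V$.

We proceed by induction on the stage $r$, with these two hypotheses:

- (H1) $Q_{V\setminus B_r}(t)\asymp L_{r-1}(t)$ for every $V\in\mathcal V_r$.
- (H2) Every viable set outside $\mathcal T_1\cup\cdots\cup\mathcal T_{r-1}\cup\mathcal V_r$ is tried finitely often.

Both hold for $r=1$, since $Q_\emptyset(t)=t$.

Assume them at stage $r$. Consider only large dates, and write $s_t=L_r(t)$ and $\Delta s_t=s_{t+1}-s_t\le1$. On $R^{B_r}$ use the inner product $\langle a,b\rangle=\sum_xa_xb_x/D_x$. Put
$$e_V=(D_x1_V(x))_{x\in B_r},\qquad g_t=(D_xN_x(t))_{x\in B_r}.$$
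The constraints in (4.1) read $\langle\rho,e_V\rangle\ge1$, and (4.2) reads $\rho=\sum_{V\in\mathcal T_r}\lambda_Ve_V$. Note that $q_V=q_{V\setminus B_r}\,q_{V\cap B_r}$. By (H2), after some date $g_t$ changes only when a member $V$ of $\mathcal V_r$ is tried, and it then increases by $e_V$.

*Step 2: $g_t/s_t\to\rho$.* Fix $\eta\in(0,1)$ and $V\in\mathcal V_r$. We claim:

- (i) $\langle g_t,e_V\rangle\ge(1-\eta)s_t$ for all large $t$.
- (ii) $V$ is tried at only finitely many dates with $\langle g_t,e_V\rangle\ge(1+\eta)s_t$.

If the inequality in (i) fails at $t$, the strong law gives $q_{V\cap B_r}(u)\gtrsim e^{-(1-\eta^2)s_t}$ for all $u<t$. By (H1), $Q_V(t)\gtrsim e^{\eta^2s_t}$. But the number of trials of $V$ is $\lesssim\langle g_t,e_V\rangle\le s_t$. For large $t$ this contradicts (A.2) and Lemma 1(a).

At the dates in (ii), the strong law gives $q_{V\cap B_r}(t)\lesssim e^{-(1+\eta/2)s_t}$. By (H1), those of them with $m\le s_t<m+1$ contribute $\lesssim e^{-\eta m/2}$ to $Q_V$. This is summable in $m$, so (ii) follows from (A.2) and Lemma 1(a).

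Each trial of $V$ raises $\langle g_t,e_V\rangle$ by a fixed positive amount. So (ii) with $\eta=1/2$ gives
$$\#\{u<t:Z_u=V\}\lesssim s_t\quad\text{and}\quad Q_V(t)\lesssim s_t\qquad(V\in\mathcal V_r).\tag{A.3}$$

Now follow $\|g_t-s_t\rho\|^2$, updating first $g$ and then $s$. By (ii) and $\langle\rho,e_V\rangle\ge1$, a late trial of $V$ changes it by
$$2\langle g_t-s_t\rho,e_V\rangle+\|e_V\|^2\le2\eta s_t+O(1).$$
By (i), the subsequent advance of $s$ changes it by
$$-2\Delta s_t\sum_{V\in\mathcal T_r}\lambda_V\big(\langle g_{t+1},e_V\rangle-s_t\big)+\|\rho\|^2(\Delta s_t)^2\le\Big(2\eta s_t\sum_V\lambda_V+\|\rho\|^2\Big)\Delta s_t.$$
Summing and using (A.3), we get $\|g_T-s_T\rho\|^2\le C\eta s_T^2+O(s_T)$, where $C$ does not depend on $\eta$. Hence $g_t/s_t\to\rho$.

By (ii), a set whose constraint is slack is tried finitely often. This is (H2) for $r+1$.

*Step 3: $Q_V(t)\asymp s_t$ for every $V\in\mathcal T_r$.* The upper bound is in (A.3). For the lower bound we use a drift argument.

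If $V\in\mathcal V_{r+1}$, then $V\setminus B_{r+1}$ is viable by Condition E. It has the same total weight as $V$ at each stage up to $r$, and it meets $X_r$. So it belongs to $\mathcal T_r$.

Call date $t$ *active* if $Z_t$ meets $X_r$. There are $\lesssim s_T$ active dates before $T$. At every late active date, $Z_t\in\mathcal T_r\cup\mathcal V_{r+1}$, so $V_t:=Z_t\setminus B_{r+1}$ belongs to $\mathcal T_r$.

For the rest of this step, vectors have coordinates in $X_r$, and $V$ ranges over $\mathcal T_r$. Define
$$y_t=(\ell_x(t)-s_t\rho_x)_{x\in X_r},\qquad h_V(t)=\langle y_t,e_V\rangle,$$
so that $q_{V\cap B_r}(t)=e^{-s_t-h_V(t)}$. At late dates,
$$y_{t+1}-y_t=1_{\{t\text{ active}\}}(e_{V_t}+\xi_t)-\rho\,\Delta s_t.$$
Here $\xi_t$ is the vector of centered log-likelihood increments. It is bounded, vanishes at inactive dates, and has mean zero given $F_t$ and the date-$t$ draw.

Let $\Pi$ be the orthogonal projection onto the span of the $e_V$. Put $\psi(y)=(1+\|\Pi y\|^2)^{1/2}$ and $\psi_t=\psi(y_t)$. By equivalence of norms,
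$$\psi_t\asymp1+\max_V|h_V(t)|.$$
The function $\psi$ is at least 1 and is 1-Lipschitz. Its gradient is $\Pi y/\psi(y)$, and its Hessian has norm at most $1/\psi(y)$. Since the steps of $y_t$ are bounded, Taylor's formula gives
$$\psi_{t+1}-\psi_t\le1_{\{t\text{ active}\}}\frac{h_{V_t}(t)+C}{\psi_t}+\frac{\langle\Pi y_t,\xi_t\rangle}{\psi_t}-\frac{\sum_V\lambda_Vh_V(t)-C}{\psi_t}\,\Delta s_t.$$
The middle terms are bounded martingale differences, with predictable variation $\lesssim s_T$ up to date $T$. By Lemma 1(b), their sum is $o(s_T)$.

Put $h_t^-=\max_V\max\{0,-h_V(t)\}$. Condition F makes every $\lambda_V$ positive, so
$$\sum_V\lambda_Vh_V(t)\ge c\psi_t-C(1+h_t^-)$$
for some $c>0$ and $C<\infty$. Summing the drift inequality and using $\psi_T\ge0$, we obtain, for large $T$,
$$s_T\lesssim\sum_{\text{active }t<T}\frac{1+\max\{0,h_{V_t}(t)\}}{\psi_t}+\sum_{t<T}\frac{1+h_t^-}{\psi_t}\,\Delta s_t.\tag{A.4}$$
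All the fractions in (A.4) are bounded by a constant.

Divide the dates into *windows* $\{t:mw\le s_t<(m+1)w\}$. By (H1), we can fix $w$ so large that the increment of each $Q_{V\setminus B_r}$ over window $m$ is $\asymp e^{mw}$ for large $m$. Consequently, for any real $\theta$, with constants independent of $\theta$:

- (W1) The dates in a window at which $h_V\ge\theta$ contribute $\lesssim e^{-\theta}$ to $Q_V$.
- (W2) A window throughout which $h_V\le\theta$ contributes $\gtrsim e^{-\theta}$ to $Q_V$.

In addition, $h_V$ varies by $\lesssim1+J$ within a window that has at most $J$ active dates.

Let $H$ be a large integer. Call a window *central* if it contains a date with $\psi_t\le H^2$, and let $G(T)$ count the central windows that begin before $T$. In the following estimates the multiplicative constants do not depend on $H$, and terms bounded in $T$ are omitted.

Split the first sum in (A.4) into three parts.

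- Dates with $h_{V_t}(t)>H$ number $\lesssim e^{-H}s_T$. This follows from (A.2), (W1), and Lemma 1(a) applied to the events $\{Z_t\supseteq V,\ h_V(t)>H\}$.
- Dates with $\psi_t\le H^2$ have every $h_V\ge-CH^2$ and lie in central windows. The same argument, with the events $\{Z_t\supseteq V,\ \psi_t\le H^2\}$, shows that the active ones number $\lesssim e^{CH^2}G(T)$.
- The remaining active dates contribute $\lesssim s_T/H$.

Split the second sum into four parts.

- Windows with more than $\sqrt H$ active dates contribute $\lesssim s_T/\sqrt H$.
- Any other window containing a date with $h_t^->H$ has some $h_V\le-H+C\sqrt H$ throughout. By (W2) and (A.3), such windows contribute $\lesssim e^{C\sqrt H-H}s_T$.
- Central windows contribute $\lesssim G(T)$.
- The remaining windows contribute $\lesssim s_T/H$.

Fix $H$ so large that the multiples of $s_T$ in these estimates can be absorbed into the left side of (A.4). Then $G(T)\ge c's_T$ for some $c'>0$ and all large $T$.

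Choose $J$ so large that at most $c's_T/2$ of the windows beginning before $T$ have more than $J$ active dates. In each of the other central windows, every $h_V$ is bounded above by a constant. By (W2), each of them contributes $\gtrsim1$ to every $Q_V$. All but at most one of them end before $T$, so $Q_V(T)\gtrsim s_T$.

Since $V\setminus B_{r+1}\in\mathcal T_r$ for $V\in\mathcal V_{r+1}$, this also proves (H1) for $r+1$ and completes the induction.

*Step 4: Conclusions.* Part (a) follows from Steps 1 and 3, (A.2), Lemma 1(a), and (H2) at the stage where the procedure stops.

For $x\in X_r$, Step 2 gives $D_xN_x(t)/L_r(t)\to\rho_x$. The posterior probability that $x$ is good is $\asymp e^{-\ell_x(t)}$, and $\ell_x(t)/N_x(t)\to D_x$. This gives (b).

If every uncertain tool is carried infinitely often, she learns the truth by Lemma 2(b). If one is carried finitely often, the hypothesis that is wrong about that tool alone eventually has constant positive odds against the truth. With (a), this gives (c).

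*Step 5: Condition F is generic.* Suppose it fails at stage $r$. Let $\mathcal C\subseteq R^{X_r}$ be the cone generated by the indicator vectors of the sets $V\cap X_r$, $V\in\mathcal T_r$, and let $d$ be its dimension. Every point in the relative interior of $\mathcal C$ is a strictly positive combination of these generators. So $\nu=(\rho_x/D_x)_{x\in X_r}$ lies in a face of dimension at most $d-1$.

The vector $(\rho_x)_{x\in X_r}$ lies in the affine space defined by the binding constraints in $\mathcal T_r$, which has dimension $|X_r|-d$. Hence $(D_x)_{x\in X_r}=(\rho_x/\nu_x)_{x\in X_r}$ lies in a smooth image of a set of dimension at most $|X_r|-1$, and that image has measure zero. There are finitely many possibilities for $X_r$, $\mathcal T_r$, and the face. ∎

### Proof of the Corollary to Proposition 3

First observe that if $V\in\mathcal V_r$, then any viable $V'\subseteq V$ that meets $B_r$ is also in $\mathcal V_r$. Indeed, at each earlier stage in turn, the total weight of $V'$ is at least 1 by its own constraint, and at most that of $V$, which is 1.

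Suppose all weights before stage $r$ are 1. Then $\mathcal V_r$ consists of the viable sets that meet $B_r$ and have exactly one member in each of $X_1,\ldots,X_{r-1}$.

Given $V\in\mathcal V_r$, remove tools one at a time, preserving viability, until only one tool $x\in B_r$ remains. The resulting set is in $\mathcal V_r$, so it equals $(V\setminus B_r)\cup\{x\}$, and its constraint is $\rho_x\ge1$.

The vector that equals 1 on all tools with such a constraint, and 0 elsewhere, therefore satisfies every constraint and solves (4.1). This gives the stated descriptions of $X_r$ and $\mathcal T_r$.

If $V\in\mathcal V_{r+1}$, then $x$ is its only member in $X_r$, so $V\setminus B_{r+1}=(V\setminus B_r)\cup\{x\}$ is viable. This is Condition E. For Condition F, divide $1/D_x$ equally among the members of $\mathcal T_r$ that contain $x$, for each $x\in X_r$. ∎
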